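# THE UPPER LEVEL ORACLE COMPLEXITY OF BILEVEL EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel equilibrium problems in real Hilbert spaces. The lower level is pseudomonotone and Lipschitz-like, with no known error bound. The diagonal subdifferential of the upper level is $\beta$-strongly monotone and has a modulus of continuity $\omega(r)\ge2\beta r$, jumps being allowed. We count the upper level evaluations that a method needs, over its whole infinite run, in order to stay eventually within $\varepsilon$ of the solution. Lower level evaluations are free. For problems of size $R$, small $\varepsilon$ and sufficiently high dimension, the optimal number is
$$\exp\Big(\Theta\Big(\int_\varepsilon^R\frac{\omega(r)}{\beta r^2}\,dr\Big)\Big),$$
with absolute constants. A deterministic self-adaptive subgradient extragradient method attains the upper bound. The lower bound holds for randomized methods and smooth convex lower levels, in a dimension that is only cubic in the integral. Hence the dimension-free complexity is polynomial in $1/\varepsilon$ exactly when $\omega(r)=O(r)$. For upper levels with jumps of size $G$ it is $\exp(\Theta(G/(\beta\varepsilon)))$, although it stays polynomial when the upper level is a minimization problem.

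*Key words and phrases.* Bilevel equilibrium problem, oracle complexity, subgradient extragradient method, modulus of continuity, Hilbert's inequality.

*Mathematics Subject Classification:* 65K15, 47J25, 90C33, 90C60.

## 1. Introduction

A bilevel problem uses one problem, the upper level, to choose among the solutions of another, the lower level. We consider the case where both are equilibrium problems in the sense of Blum and Oettli [2]. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f,g:H\times H\to\mathbb R$ vanish on the diagonal. Put
$$S=Sol(g,C)=\{x\in C:\ g(x,y)\ge0\ \ \forall y\in C\}.$$
The Bilevel Equilibrium Problem (BEP) is to
$$\text{find }x^*\in S\text{ such that }f(x^*,y)\ge0\quad\forall y\in S.\tag{1.1}$$
We write $F(x)=\partial f(x,\cdot)(x)$ for the diagonal subdifferential of the upper level.

**Definition 1.1.**

(i) $F$ is *$\beta$-strongly monotone* if $\langle u-v,x-y\rangle\ge\beta\|x-y\|^2$ for all $u\in F(x)$ and $v\in F(y)$. This holds when $f(x,y)+f(y,x)\le-\beta\|x-y\|^2$ for all $x,y$.

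(ii) $g$ is *pseudomonotone with respect to $S$* if $g(x,p)\le0$ for all $x\in C$ and $p\in S$.

(iii) $g$ is *Lipschitz-like* if there are $L_1,L_2>0$ with
$$g(x,y)+g(y,z)\ge g(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2\quad\forall x,y,z\in H.$$

The BEP goes back to Chadli, Chbani and Riahi [4]. Moudafi [17] treated it by a proximal method, and Yuying et al. [21] by extragradient methods. Jolaoso, Aremu and Oyewole [11] removed the need for either a line search or the constants $L_1,L_2$. Their method makes a self-adaptive subgradient extragradient step for $g$ from an inertial point $w_n$ to a point $z_n$, and then takes
$$x_{n+1}\in\delta_nw_n+(1-\delta_n)z_n-\alpha_n\mu F(z_n),\qquad\alpha_n\to0,\quad\textstyle\sum\alpha_n=\infty.$$
They prove strong convergence when $f$ is strongly monotone and $F$ is Lipschitz in the Hausdorff metric. Two questions remain.

- The theorem does not bound the work needed to reach a given accuracy. Can any part of this work be bounded under such weak assumptions on $g$?
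- The Hausdorff condition appears to admit nonsmooth bifunctions, but it forces $F$ to be single-valued (Remark 3.1). Is it only a convenience, or does the problem become harder without it?

Rates for monotone hierarchical problems are given in [3, 5, 6]. They concern gap functions or residuals, which control the distance to $x^*$ only under an error bound or a similar condition. Without such a condition, Zhang et al. [22] showed that zero-respecting methods admit no iteration bound for approximating the optimal value of a convex bilevel program. For Lipschitz upper levels over fixed point sets, Körnlein [14] obtained rates of metastability, and Kohlenbach and Pinto [13] did so for viscosity methods. These results do not bound the number of evaluations needed to approach $x^*$.

The lower level work cannot be bounded, and no method can tell when to stop (Remark 3.12). We therefore count the two levels separately, as sliding methods do in composite optimization [16], and require correctness in the limit, as in Gold [9]. A method may evaluate $g$ forever, but it pays for every evaluation of $F$.

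In this paper we determine the optimal cost in this model, up to absolute constants in the exponent, for every modulus of continuity $\omega$ in the sense of Definition 2.1. The governing quantity is
$$I(\varepsilon)=\int_\varepsilon^R\frac{\omega(r)}{\beta r^2}\,dr,\tag{1.2}$$
where $R$ bounds the size of the problem. For small $\varepsilon$, we show that $e^{O(I(\varepsilon))}$ upper level evaluations suffice, however ill-conditioned the lower level is (Theorem 3.8). We also show that $e^{\Omega(I(\varepsilon))}$ are necessary, even with randomization, once the dimension is at least a constant times $I(\varepsilon)^3$ (Theorem 3.11).

Thus, among all moduli, the Lipschitz condition of [11, 21] is exactly the condition for a polynomial dimension-free bound. The exponential cost for nonsmooth $F$ needs both the bilevel structure and an upper level that is not a minimization problem. It disappears if $S$ is known, and it also disappears if $F$ is the subdifferential of a convex function.

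The closest methods of proof that we know come from adaptive finite elements. Feischl [7] used triangular truncation to bound the squared increments of nested linear Galerkin solutions. Feischl and Niederkofler [8] derived such bounds from a separation property, covering Lipschitz strongly monotone equations on nested subspaces. Our counting argument is related in spirit. It rests on two classical ideas: sequences whose initial and final segments have separated convex hulls (James [10]), and the logarithmic growth of triangular truncation (Kwapień and Pełczyński [15]). The accumulation of cuts comes from the shrinking projection method [20], and the lower level adversary is a resisting oracle in the tradition of [18].

Section 2 fixes the model and collects the tools. Section 3 contains the algorithm and the two bounds. Section 4 works out the main special cases.

## 2. Preliminaries

We write $P_K$ and $N_K$ for the projection onto a closed convex set $K$ and for its normal cone. The symbols $c_0,c_1,\dots$ denote positive absolute constants.

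**Definition 2.1.** Fix $\beta>0$. A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that
$$\kappa(r):=\frac{\omega(r)}{\beta r}$$
is nonincreasing and $\kappa(r)\ge2$ for all $r$. We do not require $\omega(0+)=0$.

Strong monotonicity already forces $\kappa\ge1$ for any modulus of continuity of $F$, so the condition $\kappa\ge2$ costs at most a factor of two. The definition gives
$$\omega(t)\le\frac tr\,\omega(r)\ \ (t\ge r),\qquad\kappa(r)\le2\int_r^{2r}\kappa(t)\frac{dt}t,\qquad I(\varepsilon)\ge\kappa(R)\ln\frac R\varepsilon\ \ (\varepsilon\le R).\tag{2.1}$$

**Definition 2.2.** A *method* knows $\beta,\omega,R,\varepsilon$ and $C$, and runs for infinitely many rounds. In each round it chooses $x\in H$, makes one of the following two calls, and announces a candidate solution.

- A *lower call* returns the entire function $g(x,\cdot)$.
- An *upper call* returns an arbitrary element of $F(x)$.

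The choices depend on the previous answers. A *randomized* method also uses a random seed, and its choices are measurable. A run *succeeds* if all but finitely many candidates are within $\varepsilon$ of $x^*$. Its *cost* is the total number of upper calls.

We use Hilbert's inequality with Schur's constant [19]: for real numbers $a_i,b_i$,
$$\Big|\sum_{i\ne j}\frac{a_ib_j}{j-i}\Big|\le\pi\Big(\sum a_i^2\Big)^{1/2}\Big(\sum b_j^2\Big)^{1/2}.$$
Applying it in each coordinate and then using Cauchy–Schwarz gives the same inequality for inner products of vectors.

**Lemma 2.3.** *Let $m_{ij}=\langle p_i,q_j\rangle+a_i+b_j$ for $1\le i,j\le n$, where $p_i,q_j$ lie in a Hilbert space. Assume that $\|p_i\|\|q_j\|$, $|a_i|$ and $|b_j|$ are at most $\Lambda$ for all $i,j$. If $m_{ij}\ge0$ for $j>i$ and $m_{ij}\le-\eta<0$ for $j<i$, then*
$$\ln(n+1)\le2+3\pi\Lambda/\eta.$$

*Proof.* Three applications of Hilbert's inequality give
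$$3\pi n\Lambda\ge\sum_{i\ne j}\frac{m_{ij}}{j-i}\ge\eta\sum_{d=1}^n\frac{n-d}d\ge\eta n(\ln n-1).$$
Finally, $\ln(n+1)\le1+\ln n$. □

We also use Hoeffding's inequality in the following form. The average of $d$ independent random variables with values in $[-\gamma,\gamma]$ falls more than $1$ below its mean with probability at most $\exp(-d/(2\gamma^2))$.

## 3. Main results

**Assumption 1.** The upper level satisfies:

(A1) $F$ is $\beta$-strongly monotone.

(A2) $f(x,\cdot)$ is convex and continuous for every $x$.

(A3) $f(\cdot,y)$ is upper semicontinuous for every $y$.

(A4) $\|u-v\|\le\omega(r)$ whenever $\|x-y\|\le r$, $u\in F(x)$ and $v\in F(y)$, where $\omega$ is a modulus.

**Assumption 2.** The lower level satisfies:

(B1) $S\ne\emptyset$, and $g$ is pseudomonotone with respect to $S$.

(B2) $g(x,\cdot)$ is convex and continuous for every $x$.

(B3) $g(\cdot,y)$ is upper semicontinuous for every $y$.

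(B4) $g$ is Lipschitz-like, with constants that need not be known.

Semicontinuity refers to the norm topology.

**Remark 3.1.** (a) The set $S$ equals $\{p\in C:g(x,p)\le0\ \forall x\in C\}$, so it is closed and convex. Indeed, let $p$ lie in the latter set, let $y\in C$, and put $x_t=p+t(y-p)$. Then $0=g(x_t,x_t)\le t\,g(x_t,y)$, and (B3) gives $g(p,y)\ge0$.

(b) The operator $F$ has full domain by (A2), and it is maximal monotone. To see this, let $(x,u)$ be monotonically related to its graph, and take $x_t=x+t(y-x)$ and $v_t\in F(x_t)$ for $0<t<1$. Then
$$f(x_t,y)\ge(1-t)\langle v_t,y-x\rangle\ge(1-t)\langle u,y-x\rangle,$$
so $u\in F(x)$ by (A3). For every nonempty closed convex $K$, the operator $F+N_K$ is therefore maximal and strongly monotone, and has exactly one zero [1, Chapters 23 and 25]. For $K=S$, this zero is the unique solution $x^*$ of (1.1). We fix $u^*\in F(x^*)$ with $\langle u^*,y-x^*\rangle\ge0$ for all $y\in S$.

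(c) Suppose, as in [11], that $F$ is $k$-Lipschitz in the Hausdorff metric. Then $F$ is single-valued, by a classical argument (compare [12]). For $u,u'\in F(x)$ and $h=u'-u$, choose $v\in F(x+th)$ with $\|v-u\|\le kt\|h\|$. Monotonicity gives $0\le\langle v-u',h\rangle\le(kt-1)\|h\|^2$, and small $t>0$ forces $h=0$. So the setting of [11] is covered by $\omega(r)=\max\{k,2\beta\}r$.

Let $\mathcal P(\beta,\omega,R)$ be the class of problems in $H$ that satisfy Assumptions 1 and 2 and
$$\|x^*\|\le R,\qquad\operatorname{dist}(0,F(0))\le\omega(R).$$
Put $\rho=R+2\omega(R)/\beta$ and $M=2\omega(\rho)$. By (A4),
$$\|u^*\|\le2\omega(R),\qquad\|u\|\le M\quad\text{whenever }u\in F(x),\ \|x\|\le\rho.\tag{3.1}$$

### 3.1. The algorithm and the upper bound

The algorithm keeps a polyhedron containing $S$ and works in stages. A stage begins by solving the upper level problem approximately over the polyhedron. It then builds a test set $W_j$, designed so that the answer is correct if $S$ meets $W_j$. No further upper call is made until the lower level cuts have removed all of $W_j$.

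**Algorithm 3.2.** *Subgradient extragradient method with deferred upper level calls.*

**Initialization:** Choose $0<\varepsilon\le R$, $\lambda_0>0$ and $\sigma\in(0,1)$. Put
$$\delta=\frac{\beta\varepsilon^2}{32M},\qquad N_0=\Big\lceil\frac{M^2}{\beta^2\delta^2}\Big\rceil,\qquad K_0=H,\quad n=0,\quad j=1.$$

**Step 1** (start of stage $j$): Put $K^j=K_n$ and $X=K^j\cap\{\|x\|\le\rho\}$. Starting from $\zeta_1=P_X0$, compute
$$\zeta_{t+1}=P_X\Big(\zeta_t-\frac{w_t}{\beta t}\Big),\qquad w_t\in F(\zeta_t),\quad t=1,\dots,N_0.$$
The candidate is now $a_j=\zeta_{N_0+1}$. Obtain $v_j\in F(a_j)$, and define
$$|d|_j=\omega(\varepsilon)\|d\|+|\langle v_j,d\rangle|,$$
$$W_j=\operatorname{conv}\{a_i:\ i\le j,\ \|a_i-a_j\|\le\varepsilon/2\}+\{d:\ |d|_j\le\beta\varepsilon^2/8\}.$$

**Step 2:** Compute $x_n=P_{K_n\cap W_j}a_j$ and
$$y_n=\operatorname*{argmin}_{y\in C}\Big\{\lambda_ng(x_n,y)+\tfrac12\|y-x_n\|^2\Big\},\qquad z_n=\operatorname*{argmin}_{y\in T_n}\Big\{\lambda_ng(y_n,y)+\tfrac12\|y-x_n\|^2\Big\}.$$
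Here $T_n=\{y:\langle x_n-\lambda_nq_n-y_n,y-y_n\rangle\le0\}$, where $q_n\in\partial g(x_n,\cdot)(y_n)$ satisfies $x_n-\lambda_nq_n-y_n\in N_C(y_n)$.

**Step 3:** Put
$$d_n=g(x_n,z_n)-g(x_n,y_n)-g(y_n,z_n),\qquad e_n=\|x_n-y_n\|^2+\|z_n-y_n\|^2,$$
$$K_{n+1}=K_n\cap\{p:\ \|z_n-p\|^2\le\|x_n-p\|^2-e_n+2\lambda_nd_n\}.$$
Let $\lambda_{n+1}=\min\{\lambda_n,\sigma e_n/(2d_n)\}$ if $d_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise. Increase $n$ by one. If $K_n\cap W_j\ne\emptyset$, go to Step 2. Otherwise increase $j$ by one and go to Step 1.

Each stage costs $N_0+1$ upper calls. The set $W_j$ is bounded, closed and convex, and $a_j\in K^j\cap W_j$. Since $M\ge2\omega(\varepsilon)\ge4\beta\varepsilon$, we have
$$\delta\le\varepsilon/128,\qquad|d|_j\le2M\|d\|.\tag{3.2}$$
The extragradient step and its stepsize are those analysed in [11]. We repeat the short estimate that we need.

**Lemma 3.3.** *We have $S\subset K_n$ for all $n$. Moreover, $\lambda_n$ decreases to a positive limit and $2\lambda_{n+1}d_n\le\sigma e_n$.*

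*Proof.* Let $p\in S\subset C\subset T_n$. Optimality of $z_n$ and (B1) give
$$-\lambda_ng(y_n,z_n)\ge\langle x_n-z_n,p-z_n\rangle.$$
Since $z_n\in T_n$ and $q_n$ is a subgradient,
$$\lambda_n\big(g(x_n,z_n)-g(x_n,y_n)\big)\ge\langle x_n-y_n,z_n-y_n\rangle.$$
Adding these yields $2\lambda_nd_n\ge\|z_n-p\|^2-\|x_n-p\|^2+e_n$, so $p$ satisfies every cut. By (B4), $d_n\le\max\{L_1,L_2\}e_n$. Hence $\lambda_n\ge\min\{\lambda_0,\sigma/(2\max\{L_1,L_2\})\}$. The remaining claims follow from the stepsize rule. □

Let $s_j$ be the zero of $F+N_{K^j}$, and choose $u_j\in F(s_j)$ with
$$\langle u_j,y-s_j\rangle\ge0\quad\forall y\in K^j.\tag{3.3}$$

**Lemma 3.4.** *For every stage $j$, we have $\|s_j\|\le\rho$ and $\|a_j-s_j\|\le\delta$.*

*Proof.* Since $x^*\in K^j$, (A1) and (3.3) give
$$\langle u^*,x^*-s_j\rangle\ge\beta\|x^*-s_j\|^2.\tag{3.4}$$
With (3.1), this shows that $\|s_j\|\le\rho$, so $s_j\in X$. In the same way, $\langle w_t,\zeta_t-s_j\rangle\ge\beta\|\zeta_t-s_j\|^2$. Therefore
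$$\|\zeta_{t+1}-s_j\|^2\le\Big(1-\frac2t\Big)\|\zeta_t-s_j\|^2+\frac{M^2}{\beta^2t^2}.$$
Induction gives $\|\zeta_{t+1}-s_j\|^2\le M^2/(\beta^2t)$. □

**Lemma 3.5.** *If stage $j$ never ends, then $\|a_j-x^*\|\le\varepsilon$.*

*Proof.* We first show that $S$ meets $W_j$. During this stage the sets $K_n\cap W_j$ decrease. For $m\ge n$, the projection inequality gives
$$\|x_m-x_n\|^2\le\|x_m-a_j\|^2-\|x_n-a_j\|^2.$$
Since $W_j$ is bounded, $x_n$ converges strongly to a point $\hat x\in W_j\cap\bigcap_nK_n$. The inclusion $\hat x\in K_{n+1}$ and Lemma 3.3 imply
$$(1-\sigma\lambda_n/\lambda_{n+1})\,e_n\le\|x_n-\hat x\|^2.$$
Thus $e_n\to0$ and $y_n\to\hat x$, so $\hat x\in C$. By (B4),
$$g(x_n,y_n)\ge g(\hat x,y_n)-g(\hat x,x_n)-L_1\|\hat x-x_n\|^2-L_2\|x_n-y_n\|^2,$$
and the right side tends to zero by (B2). For $y\in C$, optimality of $y_n$ gives
$$g(x_n,y)\ge g(x_n,y_n)+\lambda_n^{-1}\langle x_n-y_n,y-y_n\rangle.$$
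Now (B3) yields $g(\hat x,y)\ge0$. Hence $\hat x\in S\cap W_j$.

Write $\hat x=\sum\theta_ia_i+d$ as in the definition of $W_j$, and suppose that $t:=\|x^*-a_j\|>\varepsilon$. Every index in the sum satisfies $\|x^*-s_i\|\ge t-\varepsilon/2-\delta\ge7t/16$. By (A4) and (2.1),
$$\langle u^*,d\rangle\le|\langle v_j,d\rangle|+\omega(t)\|d\|\le\frac t\varepsilon|d|_j\le\frac{\beta t^2}8.$$
Using (3.4), we obtain
$$0\le\langle u^*,\hat x-x^*\rangle\le\sum\theta_i\langle u^*,s_i-x^*\rangle+M\delta+\frac{\beta t^2}8\le\beta t^2\Big(-\frac{49}{256}+\frac1{32}+\frac18\Big)<0,$$
a contradiction. □

It remains to count the stages. Since there is no objective function that increases from stage to stage, we count them one length scale at a time.

Consider a finite sequence $(s_i,u_i,h_i)$ in $H\times H\times\mathbb R$ whose pairs $(s_i,u_i)$ obey the inequalities in (A1) and (A4). The scalars $h_i$ will be zero until Section 4. Define
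$$A(i,j)=\langle u_i,s_j-s_i\rangle+h_j-h_i,\qquad D(i,j)=-A(j,i).$$
Call the sequence a *chain* if $A(i,j)\ge0$ whenever $i\le j$. For all indices,
$$D(i,j)\ge A(i,j)+\beta\|s_i-s_j\|^2,\tag{3.5}$$
$$A(i,j)=A(i,l)+A(l,j)+\langle u_i-u_l,s_j-s_l\rangle.\tag{3.6}$$
A pair $i\le j$ is *$r$-close* if $\|s_i-s_j\|\le r$ and $D(i,j)\le r\omega(r)$. An *$r$-block* is an interval of indices in which every pair is $r$-close.

**Lemma 3.6.** *Every $2r$-block of a chain can be partitioned into at most $e^{1210\kappa(r)}$ $r$-blocks.*

*Proof.* Partition the block from left to right into maximal $r$-blocks. Suppose there are $n+1\ge2$ of them. For $1\le t\le n$, let $j_t$ be the first index of block $t+1$. By maximality, block $t$ contains an index $i_t$ such that $(i_t,j_t)$ is not $r$-close. Thus $i_1<j_1\le i_2<j_2\le\cdots$.

We claim that
$$D(i_l,j_t)+D(j_l,j_t)\ge\beta r^2/16\qquad(l<t).\tag{3.7}$$
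Both terms are nonnegative by (3.5). If $\|s_{i_l}-s_{j_l}\|>r$, one of these two points is farther than $r/2$ from $s_{j_t}$, and (3.5) proves the claim. Otherwise $D(i_l,j_l)>r\omega(r)$. Apply (3.6) to $A(j_l,i_l)$ with intermediate index $j_t$. Since $A(j_l,j_t)\ge0$ and $\omega(2r)\le2\omega(r)$, we get
$$r\omega(r)<D(i_l,j_t)+2\omega(r)\|s_{i_l}-s_{j_t}\|.$$
So either $D(i_l,j_t)\ge r\omega(r)/2\ge\beta r^2$, or $\|s_{i_l}-s_{j_t}\|\ge r/4$. In both cases (3.7) follows.

Set $m_{tl}=\frac12\big(A(j_t,i_l)+A(j_t,j_l)\big)$. Then $m_{tl}\ge0$ for $l>t$, and $m_{tl}\le-\beta r^2/32$ for $l<t$. If $o$ is the first index of the $2r$-block, (3.6) gives
$$m_{tl}=\Big\langle u_{j_t}-u_o,\ \frac{s_{i_l}+s_{j_l}}2-s_o\Big\rangle-D(o,j_t)+\frac{A(o,i_l)+A(o,j_l)}2.$$
Within the block, $0\le A(o,i)\le D(o,i)\le2r\omega(2r)$. Hence Lemma 2.3 applies with $\Lambda=4r\omega(r)$ and $\eta=\beta r^2/32$. It gives $\ln(n+1)\le2+384\pi\kappa(r)\le1210\kappa(r)$. □

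The sets $K^j$ decrease. So by (3.3), the triples $(s_j,u_j,0)$ of any finite initial sequence of stages form a chain. Consecutive points of this chain may be much closer than $\varepsilon$. The convex hull in the definition of $W_j$ prevents those smaller scales from increasing the order of the exponent.

**Lemma 3.7.** *An $(\varepsilon/4)$-block of this chain has at most $e^{230\kappa(\varepsilon)}$ elements.*

*Proof.* Let the block be $\{o,\dots,o+n\}$ with $n\ge1$, and fix $o\le j<o+n$. Take
$$z=\sum_{i=o}^j\theta_is_i\in\operatorname{conv}\{s_o,\dots,s_j\},\qquad y\in\operatorname{conv}\{s_{j+1},\dots,s_{o+n}\}.$$
Then $y\in K^{j+1}$, which is disjoint from $W_j$. For $o\le i\le j$ we have $\|a_i-a_j\|\le\varepsilon/4+2\delta\le\varepsilon/2$. Hence $|y-\sum\theta_ia_i|_j>\beta\varepsilon^2/8$, and (3.2) gives
$$|y-z|_j>\beta\varepsilon^2/8-2M\delta=\beta\varepsilon^2/16.\tag{3.8}$$

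Define $V:H\to H\times\mathbb R$ by $Vd=(\omega(\varepsilon)d,\langle u_o,d\rangle)$. Since $\|a_j-s_o\|\le\varepsilon$, we have $\|v_j-u_o\|\le\omega(\varepsilon)$. It follows that $|d|_j\le3\|Vd\|$.

The points $\bar s_i=V(s_i-s_o)$ of the block have norm at most $\varepsilon\omega(\varepsilon)/2$, because $\|s_i-s_o\|\le\varepsilon/4$ and $0\le A(o,i)\le\varepsilon\omega(\varepsilon)/4$. By (3.8), the convex hulls of $\{\bar s_i:i\le j\}$ and $\{\bar s_i:i>j\}$ are at distance at least $\eta=\beta\varepsilon^2/48$. Hence there is a unit vector $p_j$ such that
$$m_{ji}:=\langle p_j,\bar s_i\rangle-\min_{l>j}\langle p_j,\bar s_l\rangle$$
is nonnegative for $i>j$ and at most $-\eta$ for $i\le j$. Apply Lemma 2.3 to the indices $o,\dots,o+n-1$ with $\Lambda=\varepsilon\omega(\varepsilon)/2$. This gives $\ln(n+1)\le2+72\pi\kappa(\varepsilon)\le230\kappa(\varepsilon)$. □

**Theorem 3.8.** *Let $H$ be any real Hilbert space and let $0<\varepsilon\le R/\kappa(R)$. On every problem in $\mathcal P(\beta,\omega,R)$, Algorithm 3.2 makes at most $\exp(c_1I(\varepsilon))$ upper calls in total. Its candidate is eventually constant and within $\varepsilon$ of $x^*$.*

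*Proof.* Consider the chain formed by the first $n$ stages. All its pairs satisfy $\|s_i-s_j\|\le2\rho$ and $D(i,j)\le2\rho M=4\rho\,\omega(\rho)$. So it is an $r$-block for every $r\ge4\rho$.

Let $r_m=2^m\varepsilon/4$, and let $\bar m$ be the least index with $r_{\bar m}\ge4\rho$. Apply Lemma 3.6 at the scales $r_{\bar m-1},\dots,r_0$, and then Lemma 3.7. With (2.1), this gives
$$\ln n\le230\kappa(\varepsilon)+1210\sum_{m<\bar m}\kappa(r_m)\le230\kappa(\varepsilon)+2420\int_{\varepsilon/4}^{8\rho}\kappa(r)\frac{dr}r.$$
Since $R/\varepsilon\ge\kappa(R)\ge2$, we have $\kappa(\varepsilon)\le2I(\varepsilon)$ and $\rho\le3R^2/\varepsilon$. The part of the integral below $\varepsilon$ is at most $3\kappa(\varepsilon)\le6I(\varepsilon)$. The part above $R$ is at most $\kappa(R)\ln(24R/\varepsilon)\le6I(\varepsilon)$. Hence $\ln n$ is at most an absolute constant times $I(\varepsilon)$.

In particular there is a last stage, and Lemma 3.5 applies to it. Finally,
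$$N_0=\big\lceil1024\,(M/(\beta\varepsilon))^4\big\rceil,\qquad M/(\beta\varepsilon)\le2\kappa(R)\rho/\varepsilon\le6(R/\varepsilon)^3.$$
By (2.1), $\ln(N_0+1)$ is also at most an absolute constant times $I(\varepsilon)$. □

### 3.2. The lower bound

We construct a long chain of well separated points, and then a lower level that forces every method to make upper calls near many of them. The building block is a rotation that is switched off far from the origin without losing monotonicity. We regard $\mathbb C^d$ as a real Euclidean space and write $J$ for multiplication by $\sqrt{-1}$.

**Lemma 3.9.** *There is a monotone map $Z:\mathbb C^d\to\mathbb C^d$ such that $Z=J$ on the closed unit ball and*
$$\|Z(x)-Z(y)\|\le14\min\{1,\|x-y\|\}.$$

*Proof.* Let $\alpha$ equal $1$ on $[0,2]$, $3-r$ on $[2,3]$, and $0$ on $[3,\infty)$. Put $b(r)=3(\min\{r,3\}-\min\{r,1\})$. With $r=\|x\|$ and $e=x/r$, define
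$$Z(x)=\alpha(r)Jx+b(r)e,\qquad Z(0)=0.$$
The two terms are orthogonal and have norms at most $2$ and $6$, so $\|Z\|\le7$.

Let $r\notin\{0,1,2,3\}$. The derivative of the second term is symmetric, with eigenvalues $b'(r)$ and $b(r)/r$. These lie in $[0,3]$, and both are at least $3/2$ when $2<r<3$. The derivative of the first term has norm at most $4$, and its quadratic form is
$$h\mapsto\alpha'(r)\,r\,\langle e,h\rangle\langle Je,h\rangle.$$
This form vanishes unless $2<r<3$. There it is at least $-\frac32\|h\|^2$, because $e\perp Je$. Integrating along segments shows that $Z$ is monotone and $7$-Lipschitz. □

Put $\beta'=5\beta/4$.

**Lemma 3.10.** *If $\varepsilon/R$ is below a sufficiently small absolute constant, there exist a Euclidean space $E$, a continuous monotone map $B:E\to E$ with $B(0)=0$, and points $\xi_1,\dots,\xi_N\in E$ such that:*

(i) *$\|B(\xi)-B(\xi')\|\le\omega(r)/4$ whenever $\|\xi-\xi'\|\le r$;*

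(ii) *$\|\xi_i\|\le R/2$, and $\|\xi_i-\xi_j\|\ge30\varepsilon$ for $i\ne j$;*

(iii) *$\langle\beta'\xi_i+B(\xi_i),\xi_j-\xi_i\rangle\ge0$ for $i<j$;*

(iv) *$\ln N\ge c_2I(\varepsilon)$ and $\dim E+2\le c_3I(\varepsilon)^3$.*

*Proof.* Write $I=I(\varepsilon)$.

*Scales.* Let $r_m=60\cdot2^m\varepsilon$ for $0\le m\le L$, where $L\ge1$ is the largest index with $r_L\le R/4$. Define
$$w_1=\omega(r_1),\qquad w_m=\omega(r_m)-\omega(r_{m-1})\quad(2\le m\le L),$$
$$\gamma_m=\frac{w_m}{100\beta r_m},\qquad\Gamma=\sum_{m=1}^L\gamma_m,\qquad\Sigma=\sum_{m=1}^L\kappa(r_m).$$
Summation by parts gives $\Sigma/200\le\Gamma\le\Sigma/100$. By (2.1), $\Sigma\le2I$. Splitting (1.2) at the points $r_1,\dots,r_L$ and using $R<8r_L$ gives $I\le120\kappa(r_1)+3\Sigma\le123\Sigma$. Hence
$$I/24600\le\Gamma\le I/50.\tag{3.9}$$

If $\Gamma\le48\ln(R/\varepsilon)$, take $E=\mathbb R$, $B=0$ and $\xi_i=30\varepsilon i$ for $1\le i\le N=\lfloor R/(60\varepsilon)\rfloor$. For small $\varepsilon/R$ we have $\ln N\ge\frac12\ln(R/\varepsilon)\ge\Gamma/96$, and all the assertions hold.

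Assume now that $\Gamma>48\ln(R/\varepsilon)$. Put
$$n_m=\max\{1,\lfloor e^{\gamma_m/8}/\pi\rfloor\},\qquad N=\prod_{m=1}^Ln_m.$$
Since $\gamma_m/8-2\le\ln n_m\le\gamma_m/8$ and $2L\le3\ln(R/\varepsilon)$, we get
$$\Gamma/16\le\ln N\le\Gamma/8.\tag{3.10}$$
Identify $\{1,\dots,N\}$ with the strings $i=(i_L,\dots,i_1)$, $1\le i_m\le n_m$, in lexicographic order. For $i<j$, let $m(i,j)$ be the largest $m$ with $i_m\ne j_m$.

*Vectors at one scale.* Fix $1\le m\le L$ and put $d_m=1+\lceil4\gamma_m^2\ln N\rceil$. We claim that there are unit vectors $y_m(i)\in\mathbb C^{d_m}$, depending only on $(i_L,\dots,i_m)$, such that for $i<j$
$$\gamma_m\langle Jy_m(i),y_m(j)\rangle\ge\begin{cases}3,&m=m(i,j),\\-1,&m<m(i,j).\end{cases}\tag{3.11}$$
If $\gamma_m=0$, then $n_m=1$ and there is nothing to prove.

Otherwise, let $\theta$ be random with density proportional to $\cot(\theta/2)$ on $[1/n_m,\pi]$. The normalizing constant is $-2\ln\sin(1/(2n_m))\le2\ln(\pi n_m)$. For an integer $1\le q<n_m$,
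$$\sin(q\theta)\cot(\theta/2)=1+2\sum_{l=1}^{q-1}\cos(l\theta)+\cos(q\theta).$$
This function is at most $2q$ and has integral $\pi$ over $[0,\pi]$. Its integral over $[1/n_m,\pi]$ is therefore at least $\pi-2>1$. When $n_m\ge2$ we have $\ln(\pi n_m)\le\gamma_m/8$, so
$$\gamma_m\,\mathbb E\sin(q\theta)\ge\frac{\gamma_m}{2\ln(\pi n_m)}\ge4.$$

Take independent copies $\theta_1,\dots,\theta_{d_m}$ of $\theta$. For each $l\le d_m$ and each prefix $\bar i=(i_L,\dots,i_{m+1})$, take an independent uniform phase $\phi_{l,\bar i}\in[0,2\pi)$. Set
$$y_m(i)=d_m^{-1/2}\Big(e^{\sqrt{-1}\,(i_m\theta_l+\phi_{l,\bar i})}\Big)_{l\le d_m}.$$
The left side of (3.11) is the average of the $d_m$ independent variables
$$\gamma_m\sin\big((j_m-i_m)\theta_l+\phi_{l,\bar j}-\phi_{l,\bar i}\big).$$
If $m=m(i,j)$, the prefixes agree and the mean is at least $4$. If $m<m(i,j)$, the prefixes differ and the mean is zero. By Hoeffding's inequality, each inequality in (3.11) fails with probability at most $N^{-2}$. There are fewer than $N^2$ pairs, so the claim follows.

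*The operator and the points.* Let $d_0=\lceil\log_2N\rceil$. By comparison of volumes, the unit ball of $\mathbb R^{d_0}$ contains points $y_0(1),\dots,y_0(N)$ at mutual distances at least $1/2$. Define
$$E=\mathbb R^{d_0}\oplus\bigoplus_{m=1}^L\mathbb C^{d_m},\qquad\xi_i=\big(r_my_m(i)\big)_{m=0}^L.$$
Writing $\xi^{(m)}$ for the components of $\xi\in E$, define
$$B(\xi)^{(0)}=0,\qquad B(\xi)^{(m)}=\frac{w_m}{80}\,Z\big(\xi^{(m)}/r_m\big)\quad(m\ge1).$$
This map is continuous and monotone, and $B(0)=0$. Assertion (ii) follows from $\sum r_m\le R/2$ and $r_0=60\varepsilon$. Also $\dim E\le d_0+4L+8\Gamma^2\ln N$ and $L\le I$, so (iv) follows from (3.9) and (3.10).

For (i), let $\|\xi-\xi'\|\le r$. The $w_m$ with $r_m\le r$ sum to at most $\omega(r)$, and $w_m/r_m\le\omega(r)/r$ when $r_m>r$. Lemma 3.9 gives
$$\|B(\xi)-B(\xi')\|^2\le\Big(\frac{14}{80}\Big)^2\Big(\omega(r)^2+\frac{\omega(r)^2}{r^2}\|\xi-\xi'\|^2\Big)\le\frac{\omega(r)^2}{16}.$$

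For (iii), let $i<j$ and $\mu=m(i,j)$. Since $Z=J$ on the unit ball, component $m$ contributes
$$\beta'r_m^2\Big(\langle y_m(i),y_m(j)-y_m(i)\rangle+\gamma_m\langle Jy_m(i),y_m(j)\rangle\Big),$$
where the second term is absent for $m=0$. The contribution is zero for $m>\mu$. By (3.11), it is at least $\beta'r_\mu^2$ for $m=\mu$, and at least $-3\beta'r_m^2$ for $m<\mu$. Since $3\sum_{m<\mu}r_m^2\le r_\mu^2$, the sum is nonnegative. □

**Theorem 3.11.** *Let $0<\varepsilon\le c_0R$ and $\dim H\ge c_3I(\varepsilon)^3$. Suppose that a randomized method succeeds with probability at least $2/3$ on every problem in $\mathcal P(\beta,\omega,R)$. Then its expected cost on some problem in this class is at least $\exp(c_4I(\varepsilon))$.*

*The same holds if the class is restricted to problems with $C=H$ and*
$$f(x,y)=\langle F(x),y-x\rangle,\qquad g(x,y)=\langle\nabla\varphi(x),y-x\rangle,$$
*where $F$ is single-valued and continuous, and $\varphi$ is convex with a Lipschitz gradient.*

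For these problems $F(x)$ determines $f(x,\cdot)$. So the bound also holds when an upper call returns that entire function.

*Proof.* Take $E$, $B$ and $\xi_1,\dots,\xi_N$ from Lemma 3.10. Write $H=E\oplus\mathbb R\oplus\mathbb R\oplus H'$ and $x=(\xi,t,s,x')$. Let $e_t$ and $e_s$ be the unit vectors of the two scalar coordinates.

*Upper levels.* Define
$$F_0(x)=\beta'x+(B(\xi),0,0,0),\qquad F_j(x)=F_0(x)-\frac\beta4\big(15\varepsilon-\|\xi-\xi_j\|\big)_+e_t\quad(1\le j\le N).$$
The added term is $(\beta/4)$-Lipschitz, so every $F_j$ is $\beta$-strongly monotone. Condition (A4) holds because $\frac32\beta r+\frac14\omega(r)\le\omega(r)$. Also $\|F_j(0)\|\le4\beta\varepsilon\le\omega(R)$. The operator $F_j$ differs from $F_0$ only on
$$U_j=\{x:\ \|\xi-\xi_j\|<15\varepsilon\},$$
and these sets are pairwise disjoint.

*Lower levels.* Let $\Delta=\{\theta\in\mathbb R^3_+:\theta_1+\theta_2+\theta_3\le1\}$ and
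$$\Psi(v)=\max_{\theta\in\Delta}\big\{\langle\theta,v\rangle-\tfrac12\|\theta\|^2\big\}.$$
This function is convex and nonnegative, vanishes exactly when $v\le0$, and has gradient $P_\Delta$. Let $\vartheta\in[0,R/4]$, and let $\chi=(\chi_n)_{n\ge1}$ be a sequence of affine functions on $E$, only finitely many of them nonzero. Put
$$\varphi_{\vartheta,\chi}(x)=\sum_{n\ge1}8^{-n}\,\Psi\big(2^ns-\lfloor2^n\vartheta\rfloor-1,\ \lfloor2^n\vartheta\rfloor-2^ns,\ \chi_n(\xi)\big).$$
The series defines a convex function whose gradient has Lipschitz constant at most $\sum_n8^{-n}(2\cdot4^n+\|\nabla\chi_n\|^2)<\infty$. Its zero set is
$$\{x:\ s=\vartheta,\ \chi_n(\xi)\le0\ \ \forall n\}.\tag{3.12}$$
When this set is nonempty, it equals $S$ and Assumption 2 holds. A lower call at $x$ is equivalent to receiving $\nabla\varphi_{\vartheta,\chi}(x)$.

If one coordinate of $v$ is at least $2$ and the others are at most $1$, then $P_\Delta v$ is the corresponding unit vector. Consequently,
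$$|s-\vartheta|\ge3\cdot2^{-n}\ \text{ and }\ \chi_n(\xi)\le1\quad\Longrightarrow\quad\text{the $n$-th term has gradient }4^{-n}\operatorname{sign}(s-\vartheta)\,e_s.\tag{3.13}$$

*The method does not hit $\vartheta$.* Let $\vartheta$ be uniform on $[0,R/4]$ and independent of the seed. Fix $\chi$ and use the upper level $F_0$. We claim that, almost surely, no lower call has $s=\vartheta$.

Fix the seed. For a given $x$ and $\vartheta\ne s$, (3.13) shows that the answer is determined by the sign of $s-\vartheta$ and finitely many of the integers $\lfloor2^n\vartheta\rfloor$. It therefore takes only countably many values as $\vartheta\ne s$ varies. Upper answers do not depend on $\vartheta$. By induction on the rounds, only countably many histories can occur before the first lower call with $s=\vartheta$. Each history determines the next call, so only countably many values of $\vartheta$ are ever hit. Fubini's theorem proves the claim.

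*Each point of the chain must be inspected.* Put
$$\psi_i(\xi)=\langle\beta'\xi_i+B(\xi_i),\ \xi_i-\xi\rangle.$$
Suppose that $\chi^j$ consists of positive multiples of $\psi_1,\dots,\psi_j$ in $j$ distinct positions, and zeros elsewhere. By Lemma 3.10(iii) and (3.12), the solution of the BEP is
$$(\xi_j,0,\vartheta,0)\ \text{ for }F_0,\qquad(\xi_j,3\varepsilon,\vartheta,0)\ \text{ for }F_j.$$
For small $c_0$ both points have norm at most $R$, so both problems lie in $\mathcal P(\beta,\omega,R)$.

Let $\mathbb P_j$ be the law of the run on $(F_0,\varphi_{\vartheta,\chi^j})$, with $\vartheta$ and the seed random. Let $\mathcal E_i$ be the event that some upper call lies in $U_i$. For each $\vartheta$, run the method with the same seed on $F_0$ and on $F_j$. Both runs succeed with probability at least $1/3$. Outside $\mathcal E_j$ the runs coincide, and then they cannot both succeed, since the solutions are $3\varepsilon$ apart. Hence
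$$\mathbb P_j(\mathcal E_j)\ge1/3.\tag{3.14}$$

*Adding the constraints one at a time.* We construct $\chi^1,\dots,\chi^N$ of the above form such that
$$\mathbb P_j(\mathcal E_i)>1/4\quad\text{for all }i\le j.\tag{3.15}$$
Start with $\chi^1=(\psi_1,0,0,\dots)$. Suppose $\chi^j$ has been chosen. There are $T<\infty$ and $\eta>0$ such that each $\mathcal E_i$, $i\le j$, occurs within the first $T$ rounds with probability greater than $1/4+\eta$.

Almost surely no lower call hits $\vartheta$. We can therefore choose a large unused position $n$ and a small $a>0$ such that, with $\mathbb P_j$-probability at least $1-\eta$, all lower calls in the first $T$ rounds satisfy
$$|s-\vartheta|\ge3\cdot2^{-n},\qquad a\psi_{j+1}(\xi)\le1.$$
Obtain $\chi^{j+1}$ by putting $a\psi_{j+1}$ in position $n$. By (3.13), the first $T$ rounds are unchanged on this event. This preserves (3.15) for $i\le j$, and (3.14) gives it for $i=j+1$.

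The sets $U_i$ are disjoint, so the expected cost under $\mathbb P_N$ exceeds $N/4$. It therefore exceeds $N/4$ for some fixed $\vartheta$. Finally, $\ln N\ge c_2I(\varepsilon)$ and $I(\varepsilon)\ge2\ln(1/c_0)$. If $c_0$ is small enough, then $N/4\ge\exp(c_2I(\varepsilon)/2)$. □

**Remark 3.12.** The construction also explains why success is defined in the limit. Suppose that a method stopped with an $\varepsilon$-accurate answer with probability at least $2/3$ on every problem. Under $\mathbb P_1$ it would do so within some number $T$ of rounds with probability above $0.6$. Choose $\chi^2$ so that these rounds are unchanged with probability at least $0.9$. The same answer is then given with probability above $1/2$, although the solution has moved by at least $30\varepsilon$. This is a contradiction.

## 4. Examples

Since the results concern worst cases, we illustrate them by evaluating the integral (1.2). Let $H$ be infinite-dimensional, and let $Q(\varepsilon)$ be the least worst-case cost of a deterministic method that succeeds on all of $\mathcal P(\beta,\omega,R)$. Theorems 3.8 and 3.11 give
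$$c_4I(\varepsilon)\le\ln Q(\varepsilon)\le c_1I(\varepsilon)\qquad\text{for }0<\varepsilon\le R\min\{c_0,1/\kappa(R)\}.\tag{4.1}$$
The same bounds hold for the optimal expected cost of randomized methods with success probability $2/3$.

**Example 4.1** (Lipschitz upper levels). Let $\omega(r)=kr$ with $k\ge2\beta$, which is the regularity assumed in [11, 21]. Then
$$Q(\varepsilon)=(R/\varepsilon)^{\Theta(k/\beta)}.$$
The cost is polynomial in $1/\varepsilon$, but its degree is proportional to the condition number.

For a general modulus, $I(\varepsilon)/\ln(R/\varepsilon)\to\sup_r\kappa(r)$ as $\varepsilon\to0$. Hence *$Q(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $\sup_r\omega(r)/r<\infty$.*

**Example 4.2** (Hölder and nonsmooth upper levels). Let $\omega(r)=2\beta r+Gr^\nu$ with $G>0$ and $0\le\nu<1$. As $\varepsilon\to0$,
$$\ln Q(\varepsilon)=\Theta\Big(\frac G{(1-\nu)\,\beta\,\varepsilon^{1-\nu}}\Big).$$
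The case $\nu=0$ allows multivalued $F$ with jumps of size $G$, and gives
$$Q(\varepsilon)=\exp\big(\Theta(G/(\beta\varepsilon))\big).$$
The lower bound already holds in dimension $O((G/(\beta\varepsilon))^3)$. If $S$ were known, the iteration in Step 1 would reach accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ upper calls.

Nonsmoothness is harmless when it comes from a convex potential.

**Proposition 4.3.** *Suppose that a problem in $\mathcal P(\beta,\omega,R)$ has $F=\tilde F+\partial\phi$, where $\tilde F$ is $\beta$-strongly monotone and $k$-Lipschitz, and $\phi$ is convex and continuous. Then Algorithm 3.2 succeeds with cost $O(\varepsilon^{-c_5k/\beta})$ as $\varepsilon\to0$. The implied constant depends only on $\beta,k,\omega,R$.*

*Proof.* Consider the triples $(s_j,\tilde F(s_j),\phi(s_j))$. By the subgradient inequality, their function $A$ satisfies $A(i,j)\ge\langle u_i,s_j-s_i\rangle$ for all $i,j$, with $u_i$ as in (3.3). So they form a chain for the modulus $2kr$, and $D(i,j)\le2\rho M$. The whole chain is an $r$-block for every $r\ge\bar r:=\max\{2\rho,M/\beta\}$.

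Since $s_{j+1}\notin W_j$, (3.2) gives $\|s_{j+1}-a_j\|>2\delta$. Hence $\|s_{j+1}-s_j\|>\delta$, and every $\delta$-block is a single index. By Lemma 3.6, the number of stages is at most
$$\exp\big(2420\,(k/\beta)\,\lceil\log_2(\bar r/\delta)\rceil\big).$$
Each stage costs $O(\varepsilon^{-4})$, and $\delta=\beta\varepsilon^2/(32M)$. Success follows from Lemma 3.5. □

Taking $\tilde F(x)=\beta x$ covers every upper level in the class that is a $\beta$-strongly convex minimization problem. For these problems the cost is a polynomial whose degree is an absolute constant, whatever $\omega$ is. Together with Example 4.2, this gives an exponential separation between nonsmooth bilevel optimization and nonsmooth bilevel equilibrium problems.

## 5. Conclusion

For a strongly monotone upper level and a pseudomonotone Lipschitz-like lower level, the upper level work needed to settle within $\varepsilon$ of the solution can be bounded independently of the lower level. For small $\varepsilon$ and sufficiently high dimension, the logarithm of the optimal cost equals $\int_\varepsilon^R\omega(r)/(\beta r^2)\,dr$ up to absolute factors, with or without randomization. Among moduli of continuity, the customary Lipschitz hypothesis is therefore the exact boundary of polynomial dimension-free complexity.

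These are information bounds. Algorithm 3.2 stores all its cuts, uses $\beta$, $\omega$ and $R$, and is not claimed to be fast in practice. We have not determined the best constants in (4.1) or the smallest dimension in which the lower bound holds.
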